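**Research article**

Claude

*Autonomous unpublished manuscript*

# A sign criterion for saddle traps created by stale contact normals

**Abstract:** Disk-separation constraints are often replaced by halfspaces whose normals are refreshed between convex solves. We ask which saddle points become attractors when the normals come from old iterates. We answer this for the exact proximal normal-refresh iteration at a regular KKT point, meaning one with inactive local bounds, a positive definite cost Hessian, independent active gradients, positive multipliers, and a nonsingular reduced Hessian. Some pattern of contact-dependent delays makes such a point locally exponentially attracting if and only if every unstable component of a signed graph on its contacts is unbalanced. The delays can then be chosen bounded and periodic. If the cost Hessian is a multiple of the identity, they can also preserve the order of messages. The antipodal ring of $M$ disks in the position model can be made attracting exactly when $M\ge5$, for every positive proximal weight. For identical integrator agents with a quadratic input cost and a horizon of at least two steps, every ring with $M\ge3$ can be made attracting, apart from finitely many goal radii. The results are local, and the delays are constructed rather than random.

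**Keywords:** reverse-convex programming; collision avoidance; strict saddle; asynchronous iteration; signed graph

**Mathematics Subject Classification:** 90C26, 65K05, 93D15, 05C22

## 1. Introduction

The requirement that two agents stay a distance $d$ apart is reverse-convex. For any unit vector $n$, the halfspace $n^\top(p_i-p_j)\ge d$ is a safe substitute. An outdated normal therefore causes no collision, although it may change where the iteration ends.

Xue and Chen [1] study delayed contact planes and a ring of disks whose goals lie on the opposite side of the center. They prove that the ring is a KKT strict saddle, and that it persists when the current and delayed copies coincide with it and the multipliers are matched [1, Theorems 6.19 and 6.21]. Persistence does not determine what happens to nearby points. For the trajectory program they obtain first-order stationarity and make no claim about curvature or trapping [1, Lemma 6.20].

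We ask **which saddles stale normals can turn into attractors**. We use the proximal normal-refresh iteration of [1, Theorem 6.17] and let each normal have its own age. With fresh normals the cost decreases along feasible iterates, so a run that is below the level of a saddle cannot return to it. With stale normals it can. Our contributions are as follows.

1. For regular KKT points, Theorem 5.1 gives a necessary and sufficient condition for exponential attraction under some schedule of delays. Apart from identifying the unstable components, the condition involves only signs. The strength of the negative curvature and the number of descent directions play no role.
2. When the cost Hessian is scalar, the same condition is exact for schedules that never return to an older normal (Corollary 5.2). Discarding out-of-order messages does not remove the trap.
3. The antipodal ring is stabilizable in the position model exactly when $M\ge5$ (Theorem 5.3). In the trajectory model with identical integrator agents, an input cost, and at least two steps, every regular ring is stabilizable (Theorem 5.4).
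4. For a stabilizable regular saddle with scalar Hessian, the least sufficient delay grows linearly with the proximal weight. For small weights, delay three already stabilizes certain ring saddles (Theorem 5.6).

Sections 3 and 4 set up the problem, and Section 5 states the results. Appendix A lists the iteration, and Appendix B contains the proofs.

## 2. Related work

**Convexification and deadlock.** Normal refresh belongs to the family of convex–concave and convex feasible set methods [2,3]. Under a strict feasibility condition, its cluster points are KKT points [1, Theorem 6.17]. Symmetric deadlocks of multi-robot safety controllers are analyzed in [4].

**Saddle avoidance.** Many first-order and proximal methods avoid strict saddles from almost every initial point [5,6], including some with time-varying steps [7]. Bornstein et al. [8] prove saddle escape for a perturbed asynchronous coordinate method whose step is small relative to the delay. We fix the proximal weight and determine which saddles resist every delay pattern.

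**Asynchronous linear iterations.** The closest classical result is that of Chazan and Miranker [9]: relaxation with a matrix $K$ converges under *every* admissible schedule exactly when $\rho(|K|)<1$. See also [10,11]. Here $\rho$ is the spectral radius and the modulus is entrywise. We answer the corresponding question for *some* schedule, in a damped symmetric setting. It is known that desynchronization can change stability [12] and that periodic use of delayed feedback can stabilize a system [13]. We know of no published exact criterion for the present problem.

The proofs use Harary's notion of balance [14], Perron–Frobenius theory [15], and a digit expansion in the spirit of Rényi [16].

## 3. Problem formulation

Consider
$$\min_{u\in U}F(u)\quad\text{subject to}\quad\|\Delta_e(u)\|\ge d_e\quad(e\in\mathcal E).\tag{3.1}$$
The set $U$ is closed and convex, $F$ is convex and $C^2$, and $\mathcal E$ is finite. Each $\Delta_e$ is an affine map into $\mathbb R^2$ with linear part $A_e$, and $d_e>0$. In a *position program*, $u=(p_i)$ and each $\Delta_e$ is a difference $p_i-p_j$.

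Let $u^\star\in\operatorname{int}U$ be a KKT point. Its active constraints form the set $\mathcal I$ of *contacts*. With $n_e^\star=\Delta_e(u^\star)/d_e$, stationarity reads $\nabla F(u^\star)=\sum_{e\in\mathcal I}\nu_eA_e^\top n_e^\star$. Let $\Pi$ be the orthogonal projection onto
$$\mathcal T=\{x:(n_e^\star)^\top A_ex=0\text{ for all }e\in\mathcal I\},$$
and let $J$ be the rotation through a right angle. Define
$$H=\Pi\nabla^2F(u^\star)|_{\mathcal T},\qquad b_e=\sqrt{\nu_e/d_e}\;\Pi A_e^\top Jn_e^\star,\qquad W=\sum_{e\in\mathcal I}b_eb_e^\top .$$
Then $H-W$ is the Hessian of the Lagrangian on $\mathcal T$.

**Assumption 3.1.** The KKT point $u^\star$ is interior to $U$, and $\nabla^2F(u^\star)\succ0$. The vectors $A_e^\top n_e^\star$, $e\in\mathcal I$, are independent, their multipliers $\nu_e$ are positive, and $H-W$ is nonsingular.

We call such a point *regular*. It is a strict local minimizer if $H-W\succ0$, and a strict saddle otherwise.

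**The ring [1].** For $M\ge3$, let $p_1^\star,\dots,p_M^\star$ be the vertices, in counterclockwise order, of a regular polygon with side $d$ centered at the origin. The position model has cost
$$F(p)=\tfrac12\sum_i\|p_i+\alpha p_i^\star\|^2,\tag{3.2}$$
with separation $d$ imposed on neighbors or on all pairs. The goals are antipodal when $\alpha>0$. The *unrolled* model imposes separation at times $t=1,\dots,T$ and has
$$p_i^t=p_i^\star+\sum_{s=1}^TQ_{ts}u_i^s,\qquad F(u)=\tfrac12\sum_{i,t}\|p_i^t+\alpha p_i^\star\|^2+\tfrac r2\|u\|^2.\tag{3.3}$$
In both models the local bounds are taken to be inactive at the ring.

## 4. The stale-normal map

A *schedule* assigns to each constraint $e$ and step $k\ge0$ a stamp $s_e(k)\in\{0,\dots,k\}$. It has

- *delay at most $\tau$* if $k-s_e(k)\le\tau$ for all $e,k$;
- *period $N$* if $s_e(k+N)=s_e(k)+N$ for all $e,k$, which forces the delay to be less than $N$.

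It is *ordered* if every $s_e$ is nondecreasing.

Fix $\kappa>0$. With $n_e^k=\Delta_e(u^{s_e(k)})/\|\Delta_e(u^{s_e(k)})\|$, the iteration is
$$u^{k+1}=\arg\min\Big\{F(u)+\tfrac\kappa2\|u-u^k\|^2:\ u\in U,\ (n_e^k)^\top\Delta_e(u)\ge d_e\ \ (e\in\mathcal E)\Big\}.\tag{4.1}$$
Every iterate it produces is feasible for (3.1).

**Definition 4.1.** The point $u^\star$ is *attracting* under a schedule if there are $C$ and $\beta<1$ such that, for all $u^0$ in a neighborhood of $u^\star$, the iteration is defined and $\|u^k-u^\star\|\le C\beta^k\|u^0-u^\star\|$. It is *stabilizable* if it is attracting under some schedule.

The schedule is not allowed to depend on $u^0$.

**Lemma 4.2.** *Let $u^\star$ be regular. Under any schedule, each $u^k$ is a $C^1$ function of $u^0$ near $u^\star$. The derivatives $x^k$ at $u^\star$ in a direction $x^0\in\mathcal T$ lie in $\mathcal T$ and satisfy*
$$(H+\kappa I)x^{k+1}=\kappa x^k+\sum_{e\in\mathcal I}b_eb_e^\top x^{s_e(k)}.\tag{4.2}$$
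*If $u^\star$ is attracting, all solutions of (4.2) tend to zero. Conversely, suppose the schedule has period $N$ and $x^0\mapsto x^N$ has spectral radius below one. Then $u^\star$ is attracting, and so is its continuation under small smooth changes of the data.*

Let $B$ have rows $b_e^\top$. Put $\Lambda=\kappa(H+\kappa I)^{-1}$ and, for $j\ge0$,
$$K_j=B\Lambda^jH^{-1}B^\top,\qquad G_j=K_j-K_{j+1}=\kappa^{-1}B\Lambda^{j+1}B^\top,\qquad K=K_0=\sum_jG_j.\tag{4.3}$$
Up to positive scaling, $(G_j)_{ef}$ is the rotation of contact $e$ caused by tilting normal $f$ for one solve, $j$ solves earlier. The matrices $K$ and $H^{-1}W$ have the same nonzero eigenvalues. Thus $H-W$ is nonsingular exactly when $K-I$ is, and a regular point is a saddle exactly when $\rho(K)>1$.

**Definition 4.3.** The *signed contact graph* has vertex set $\mathcal I$ and one signed edge $ef$ for each nonzero entry $(G_j)_{ef}$. A connected component $\mathcal C$ is

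- *unstable* if the principal block $K_{\mathcal C}$ has $\rho(K_{\mathcal C})>1$;
- *balanced* if there are signs $\sigma_e=\pm1$ with $\sigma_e\sigma_f(G_j)_{ef}\ge0$ for all $e,f\in\mathcal C$ and all $j$;
- *tail-balanced* if such signs exist for the matrices $K_j$.

A balanced component is tail-balanced.

## 5. Stability analysis

### 5.1. Classification

**Theorem 5.1.** *For a regular KKT point and $\kappa>0$, the following are equivalent.*

*(a) The point is stabilizable.*

*(b) The point is attracting under a periodic schedule.*

*(c) No unstable component of its signed contact graph is balanced.*

*If no unstable component is tail-balanced, the schedule in (b) can be chosen ordered. If (c) fails, (4.2) has an exponentially growing solution under every schedule with bounded delay.*

**Corollary 5.2.** *Let $u^\star$ be regular with $H=hI$. Then $u^\star$ is stabilizable if and only if every irreducible diagonal block of $K$ satisfies*
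$$\rho(K_{\mathcal C})<\max\{1,\rho(|K_{\mathcal C}|)\}.\tag{5.1}$$
*In that case an ordered periodic schedule suffices. The condition does not depend on $\kappa$.*

In [9], a gap between $\rho(K)$ and $\rho(|K|)$ allows delays to destroy convergence. In (5.1), any such gap allows delays to create it, however large $\rho(K)$ is.

### 5.2. Saddle geometry

**Theorem 5.3.** *Let $\alpha>0$ and $\kappa>0$. In the position model (3.2), the ring is a regular saddle whose reduced Hessian has $M-2$ negative eigenvalues. For $M=3,4$ it is not stabilizable. For every $M\ge5$ it is attracting under an ordered periodic schedule.*

Here $\dim\mathcal T=M$, and the two remaining directions are translations. The attractor is therefore a strict local *maximum* of the cost among configurations with the same contacts and centroid. By Lemma 4.2, the trap survives small heterogeneous changes of goals, weights, and safety distances.

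**Theorem 5.4.** *In (3.3), let $M\ge3$, $T\ge2$, and $r,\kappa>0$. Suppose $Q$ is invertible and $QQ^\top$ is irreducible. For all but finitely many $\alpha>0$, the rest ring $u=0$ is regular and is attracting under an ordered periodic schedule. It is a strict saddle whenever $\alpha\|Q\|^2>r$.*

The hypotheses on $Q$ hold for an integrator chain of any order, started at rest, with zero-order hold. In that case $Q$ is lower triangular with positive entries on and below the diagonal.

### 5.3. Delay

**Proposition 5.5.** *A regular strict saddle is not attracting in any of the following cases.*

*(i) It belongs to a position program, and its contacts form an infinitesimally rigid framework.*

*(ii) The delays are constant: $s_e(k)=\max\{k-\tau_e,0\}$.*

*(iii) All contacts share one stamp at each step, and $H=hI$.*

*(iv) The delay is at most $\tau$, and $\kappa\ge\tau\|W\|$.*

Part (ii) is related to the odd-number obstruction in delayed feedback [17], and part (iv) uses the standard descent estimate for bounded delays [10]. By (ii) and (iii), the trap in Theorem 5.3 needs delays that vary both in time and between contacts.

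**Theorem 5.6.** *(i) Let $u^\star$ be a stabilizable regular saddle with $H=hI$. There is $C$ such that, for all $\kappa\ge h$, the least delay bound $\tau_*(\kappa)$ of a stabilizing ordered schedule satisfies*
$$\kappa/\|W\|<\tau_*(\kappa)\le C\kappa .$$

*(ii) Let $M\ge6$ be even, and take $1+\alpha=(1+\varepsilon)\tan^2(\pi/M)$ in (3.2). There is an ordered periodic schedule with delay at most three such that, for each sufficiently small $\varepsilon>0$, the ring is a regular saddle and is attracting for all sufficiently small $\kappa>0$.*

In (ii) one has $-1<\alpha<0$. The goals lie on a smaller concentric ring, and the compression is just past the buckling threshold.

**Proof roadmap.** Balance yields an invariant cone, which proves necessity in Theorem 5.1. For sufficiency, a closed walk of negative weight lets the difference between two stored iterates outgrow the earlier one. In $O(n)$ passes over stored iterates we create about $2^n$ oscillations. The proximal memory converts each oscillation into one digit of a correction. This cancels any prescribed vector to accuracy $\exp(-c2^n)$ while amplifying other vectors by only $\exp(O(n))$. Cancelling a basis, one vector at a time, gives a contraction.

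## 6. Conclusions

For regular KKT points, balance of the signed contact graph decides whether stale normals can produce exponential attraction. A proximal weight $\kappa\ge\tau\|W\|$ prevents this at a given saddle. Time stamps alone do not.

The results concern exact joint solves of (4.1), and do not cover the edge-wise multiplier templates of [1]. The constructed periods are not optimized and may be very long. We do not treat random delays. For nonscalar $H$, we also leave open whether ordered schedules suffice when an unstable component is tail-balanced but not balanced.

## Appendix A. The stale-normal iteration

**Algorithm A.1** Proximal normal refresh with contact-wise stamps

**Require:** $u^0$, $\kappa>0$, a schedule $(s_e)$

**for** $k=0,1,\dots$ **do**

&emsp;$n_e^k\leftarrow\Delta_e(u^{s_e(k)})/\|\Delta_e(u^{s_e(k)})\|$ for every $e\in\mathcal E$

&emsp;$u^{k+1}\leftarrow$ the exact minimizer in (4.1)

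**end for**

The choice $s_e(k)=k$ gives fresh normals.

## Appendix B. Proofs

Unmarked norms are Euclidean or spectral. Inequalities $\ge$ between vectors or matrices are entrywise. We use two facts from [15, Chapter 8]. An irreducible nonnegative matrix has a positive eigenvector for its spectral radius. A positive eigenvector of any nonnegative matrix belongs to its spectral radius.

### Appendix B.1. Linearization

*Proof of Lemma 4.2.* Consider the equations
$$\nabla F(u)+\kappa(u-u^k)=\sum_{e\in\mathcal I}\tilde\nu_eA_e^\top n_e^k,\qquad(n_e^k)^\top\Delta_e(u)=d_e\quad(e\in\mathcal I).$$
When all past iterates equal $u^\star$, they are solved by $(u,\tilde\nu)=(u^\star,\nu)$. Their Jacobian in $(u,\tilde\nu)$ is nonsingular there, because $\nabla^2F+\kappa I\succ0$ and the active gradients are independent. The implicit function theorem gives a $C^1$ solution. Nearby, its multipliers are positive and all other constraints are slack. It is therefore the unique minimizer in (4.1).

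The variation of $n_e^k$ is $d_e^{-1}Jn_e^\star(Jn_e^\star)^\top A_ex^{s_e(k)}$, which is orthogonal to $\Delta_e(u^\star)$. Differentiating the second equation thus gives $x^{k+1}\in\mathcal T$ for every initial direction. Differentiating the first and applying $\Pi$ gives (4.2) when $x^0\in\mathcal T$.

The estimate in Definition 4.1 implies $\|x^k\|\le C\beta^k\|x^0\|$. For the converse, $u^{jN}$ is obtained by iterating the $C^1$ map $u^0\mapsto u^N$. Its derivative at $u^\star$ has range in $\mathcal T$, so it has the same spectral radius as its restriction to $\mathcal T$. The map is then a local contraction in a suitable norm, and the intermediate iterates are Lipschitz functions of $u^{jN}$.

Finally, Assumption 3.1 makes the KKT system of (3.1) nonsingular. The point and the derivative of the period map therefore vary continuously with the data. □

### Appendix B.2. Components and balance

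Write $\theta^k=Bx^k$ and $\hat\theta_e^k=\theta_e^{s_e(k)}$. Equation (4.2) becomes $x^{k+1}=\Lambda x^k+(I-\Lambda)H^{-1}B^\top\hat\theta^k$, so
$$\theta^k=B\Lambda^kx^0+\sum_{j=0}^{k-1}G_j\hat\theta^{k-1-j}.\tag{B.1}$$

For a component $\mathcal C$, let $V_{\mathcal C}$ be the span of $\Lambda^jb_e$ over $e\in\mathcal C$ and $j\ge1$. Since $\Lambda$ is invertible, this space contains those $b_e$ and is invariant under $H$. By (4.3), different components give orthogonal spaces. Hence (4.2) splits into independent systems on the spaces $V_{\mathcal C}$, together with $x^{k+1}=\Lambda x^k$ on their common orthogonal complement. When working on one component, we restrict to $V_{\mathcal C}$ and drop the subscript.

*Proof of Theorem 5.1, necessity.* Let a component be balanced with $\lambda=\rho(K)>1$. Replacing $b_e$ by $\sigma_eb_e$ does not change (4.2), so assume that all $G_j\ge0$. Then $K$ is nonnegative and irreducible. Take $v>0$ with $Kv=\lambda v$, and put $x^0=H^{-1}B^\top v$.

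The first term of (B.1) equals $\sum_{j\ge k}G_jv$. Induction gives $\theta^k\ge Kv\ge v$ for every $k$, under every schedule. By Lemma 4.2, the point is not stabilizable.

Suppose also that the delay is at most $\tau$. Choose $j_0$ and $\lambda'>1$ with $\sum_{j<j_0}G_jv\ge\lambda'v$. If $\theta^k\ge\mu v$ for all $k\ge k_1$, then (B.1) gives $\theta^k\ge\lambda'\mu v$ for all $k\ge k_1+j_0+\tau$. This proves exponential growth. □

### Appendix B.3. Stored iterates

Fix an unstable component with $m$ contacts. We treat two cases together.

- In the *ordered case*, the component is not tail-balanced, all schedules must be ordered, and a *factor* is any matrix $K_j$.
- In the *general case*, the component is not balanced, schedules are unrestricted, and a factor is any $K_j$ or $G_j$.

Let $\mathbf 1_e$ be a coordinate vector of $\mathbb R^m$, and put $P_e=\mathbf 1_e\mathbf 1_e^\top$. A walk $e_1,\dots,e_{\ell+1}$ with factors $E_1,\dots,E_\ell$ has weight $w=\prod_i(E_i)_{e_{i+1}e_i}$.

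Any two contacts are joined by a walk of nonzero weight, since $G_j=K_j-K_{j+1}$. Moreover, every contact $f$ lies on a closed walk of negative weight. Otherwise, by symmetry of the factors, the sign of a nonzero walk from $f$ to $e$ would depend only on $e$, and these signs would balance all factors. Finally, $m\ge2$ and the component is connected, so every $b_e$ is nonzero. Every factor therefore has a positive diagonal.

**Tapes.** A sequence $(Y_0,\dots,Y_p)$ of $m\times m$ matrices is a *tape* if the following holds. For every $\eta>0$ there are a finite schedule and times $k_0\le\dots\le k_p$ within its run such that all its stamps are at most $k_0$ and
$$\|\theta^{k_i}-Y_i\theta^0\|\le\eta\|x^0\|\qquad\text{for all }i\text{ and }x^0.$$
Thus a tape lists iterates that every contact can still read without violating order. A subsequence of a tape is a tape. Holding all stamps at zero shows that $(I,K)$ is a tape.

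**Rounds.** A *round* continues the schedule of a tape. Each contact $e$ holds a position $i_e\in\{0,\dots,p\}$, meaning that it uses the stamp $k_{i_e}$. In the ordered case, positions can only advance. The input is $Z=\sum_eP_eY_{i_e}$.

To *settle* is to hold all positions for a number of steps tending to infinity. Suppose we settle on $Z$ and then apply inputs $Z_1,\dots,Z_L$ in consecutive steps. Since $\|\Lambda\|<1$, (B.1) shows that the output tends to
$$KZ+\sum_{j=0}^{L-1}G_j(Z_{L-j}-Z).\tag{B.2}$$

A round begins by settling and records finitely many such outputs. The records form a new tape. To see this, first approximate the old tape closely and then take the settling times large. All stamps used precede the first record. Each record has norm at most
$$C_0\max_i\|Y_i\|,\qquad C_0=m\sum_j\|G_j\|,\tag{B.3}$$
whatever the length of the round. We use two particular rounds.

*Isolation of $f$.* Keep all other contacts at position $0$, and settle with $f$ at each position in turn. The new tape is
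$$KY_0+KP_f(Y_i-Y_0),\qquad i=0,\dots,p.\tag{B.4}$$

*Splitting at $e$ with factor $E$.* This produces $KY_0,\dots,KY_p$, with the term $KY_i-EP_e(Y_i-Y_{i-1})$ inserted before $KY_i$ for each $i\ge1$. Start by settling on $Y_0$ and recording. Then do the following for $i=1,\dots,p$.

- If $E=K_j$, advance all contacts except $e$ to $i$ and settle. Advance $e$, take $j$ steps, and record.
- If $E=G_j$, settle on $Y_i$. Return $e$ to $i-1$ for one step, restore it for $j$ steps, and record. Only the general case uses this move.

In either case, finish stage $i$ by settling on $Y_i$ and recording. Formula (B.2) gives the stated terms.

Now split successively at $e_1,\dots,e_\ell$ with factors $E_1,\dots,E_\ell$, and delete unwanted terms. This gives the tape $(K^\ell Y_i)_i$ with the single term
$$K^\ell Y_i-E_\ell P_{e_\ell}\cdots E_1P_{e_1}(Y_i-Y_{i-1})\tag{B.5}$$
inserted before $K^\ell Y_i$. For a closed walk at $f$ of weight $w$,
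$$P_fE_\ell P_{e_\ell}\cdots E_1P_{e_1}=wP_f.\tag{B.6}$$

### Appendix B.4. A cancellation lemma

**Lemma B.1.** *There are $C,c>0$ such that, for all large $n$ and every $v\in\mathbb R^m$, some one-term tape $(\Phi)$ satisfies*
$$\|\Phi\|\le C^n,\qquad\|\Phi v\|\le C^n\exp(-c2^n)\|v\|.$$

*Proof.* Let $\|v\|=1$, and write $y_i=Y_iv$ for the current tape. Constants may change between occurrences but do not depend on $n$ or $v$. We use $O(n)$ rounds, so the first bound follows from (B.3). A small constant $\varepsilon>0$ is fixed in Step 4.

*Step 1: amplifying a difference.* Let $\lambda=\rho(K)$, let $z$ be a unit eigenvector for $\lambda$, and fix $f$ with $z_f\ne0$.

Start from the tape $(I,K)$. Since $K-I$ is invertible, some coordinate $e$ of $y_1-y_0$ has modulus at least $c$. Apply (B.5) along a fixed nonzero walk from $e$ to $f$, keep the last two terms, and isolate $f$. After a bounded number of rounds we have a pair with
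$$\|y_0\|\le C,\qquad y_1-y_0=\sigma K\mathbf 1_f,\qquad|\sigma|\ge c.$$

Fix a closed walk at $f$ of length $\ell$ and weight $w<0$. Split along it, and split once more at $f$ with factor $K$. Keep the first term and the inserted term. By (B.5) and (B.6), this multiplies $y_0$ by $K^{\ell+1}$ and the difference $y_1-y_0$ by
$$\Theta=K^{\ell+1}+|w|KP_f.$$

Put $q=K^{1/2}\mathbf 1_f$ and $\tilde\Theta=K^{\ell+1}+|w|qq^\top$. Then $\Theta K^{1/2}=K^{1/2}\tilde\Theta$. The largest eigenvalue $\mu$ of $\tilde\Theta$ satisfies
$$\mu\ge z^\top\tilde\Theta z=\lambda^{\ell+1}+|w|\lambda z_f^2>\lambda^{\ell+1}.$$
An eigenvector for $\mu$ is not orthogonal to $q$, since otherwise $\mu$ would be an eigenvalue of $K^{\ell+1}$. As $\tilde\Theta\succeq0$, we obtain $\mathbf 1_f^\top\Theta^rK\mathbf 1_f=q^\top\tilde\Theta^rq\ge c\mu^r$. After $r$ repetitions, $(y_1-y_0)_f\ne0$ and
$$\|y_0\|\le C\beta^r|(y_1-y_0)_f|,\qquad\beta=\lambda^{\ell+1}/\mu<1.\tag{B.7}$$
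The integer $r$ is chosen at the end of Step 2.

*Step 2: creating oscillations.* Write $(y_i-y_0)_f=R\xi_i$, and call $(\xi_i)$ the profile. Initially the profile is $(0,1)$.

Isolate $f$ and split along a closed walk at $f$ of length $\ell'$ and weight $w'$. By (B.4)–(B.6), this multiplies $y_0$ by $K^{\ell'+1}$ and $R$ by $\Gamma=(K^{\ell'+1})_{ff}>0$. It preserves the old profile values and inserts in every gap the value
$$\xi_{i-1}+\gamma(\xi_i-\xi_{i-1}),\qquad\gamma=1-w'K_{ff}/\Gamma.$$
The negative walk gives a ratio $\gamma_+>1$. The loop at $f$ with factor $K_1$ gives a ratio $\gamma_0\in(0,1)$, because $0<(K_1)_{ff}<K_{ff}$ and $(K^2)_{ff}\ge K_{ff}^2$.

Fix $j$ with $\gamma_-:=\gamma_+^j(\gamma_+-1)-\gamma_+\ge1$. One insertion with ratio $\gamma_+$ puts $\xi+\gamma_+\delta$ into the gap $(\xi,\xi+\delta)$. After $j$ more such insertions, the term immediately following it is $\xi-\gamma_-\delta$. Deleting the other new terms, we can therefore replace every gap simultaneously by
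$$(\xi,\ \xi+\gamma_+\delta,\ \xi-\gamma_-\delta,\ \xi+\delta)\tag{B.8}$$
in a bounded number of rounds.

Call a gap a *crossing* if the closed interval between its endpoints contains $[-1,1]$. Rule (B.8) produces two crossings from $(0,1)$ and three from each crossing. After $n$ applications there are at least $2^n$ crossings, and all gaps have length at most $C^n$. Each insertion with ratio $\gamma_0$ multiplies the largest gap by $\max\{\gamma_0,1-\gamma_0\}<1$. So $O(n)$ of these make every gap at most $\varepsilon/2$.

The operations of this step do not depend on $r$, and they multiply $\|y_0\|/|R|$ by at most $C^n$. By (B.7), some $r=O(n)$ ensures $\|y_0\|\le\varepsilon|R|/2$ at the end. Replace $R$ by $|R|$.

Call a tape *$(L,\varepsilon,R)$-rich for $e$* if $\|y_0\|_\infty\le\varepsilon R$ and there are $L$ successive blocks of positions with the following property. In each block, the values $(y_i)_e$ come within $\varepsilon R$ of every point of $[-R,R]$. Successive blocks may share an endpoint. The subdivided crossings show that our tape is $(2^n,\varepsilon,R)$-rich for $f$.

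*Step 3: reaching all contacts.* Suppose the tape is $(L,\varepsilon,R)$-rich for every contact in a set $\mathcal S$. Say that a contact is *parked* if the value it reads has modulus at most $\varepsilon R$. All contacts are parked at position $0$. Begin a round by recording $Ky_0$.

Let $e'$ belong to $\mathcal S$ or be adjacent to it. There are $e\in\mathcal S$ and $j\ge1$ with
$$\chi_{e'}:=(G_0+\dots+G_{j-1})_{e'e}\ne0.$$
Put $\chi=\min_{e'}|\chi_{e'}|$. Given a target $\zeta\in[-\chi R,\chi R]$, settle with all contacts parked. Advance $e$, within its next unused block, to a value within $\varepsilon R$ of $\zeta/\chi_{e'}$. Take $j$ steps and record. Then park $e$ in its following block. By (B.2), coordinate $e'$ of the record differs from $\zeta$ by at most
$$(\|K\|_\infty+2|\chi_{e'}|)\varepsilon R.$$

Do this for every such $e'$ and every $\zeta$ in an $\varepsilon\chi R$-net of $[-\chi R,\chi R]$. The records form one new block, and they use at most $C_\varepsilon$ old blocks of each contact. Repeating gives a tape that is $(\lfloor L/C_\varepsilon\rfloor,C_1\varepsilon,\chi R)$-rich for $\mathcal S$ and its neighbors. Here $C_1\ge1$ does not depend on $\varepsilon$.

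After $m-1$ such rounds, the tape is $(L+1,\varepsilon',R)$-rich for all contacts, for new values of $L$ and $R$, with
$$L\ge c2^n,\qquad\varepsilon'=C_1^{m-1}\varepsilon.$$

*Step 4: cancelling digit by digit.* Let $0<a_-\le a_+<1$ be the extreme eigenvalues of $\Lambda$. Fix $\varepsilon$ so that
$$\varepsilon'\le a_-,\qquad\varepsilon'\|K\|_\infty\le\min_e(G_0)_{ee}.$$
Some value on the tape has modulus at least $(1-a_-)R$, so (B.3) gives $R\le C^n$.

In one round, treat the contacts successively. For contact $e$, put $g_j=(G_j)_{ee}>0$. By (4.3), $a_-g_j\le g_{j+1}\le a_+g_j$. Settle with all contacts parked, and let $\bar y$ be the vector of values they read. In $L$ consecutive steps, let $e$ read values $\zeta_{L-1},\dots,\zeta_0$, with $\zeta_j$ taken from block $L-j$. These positions are nondecreasing. By (B.2), coordinate $e$ of the output is $r_L$, where
$$r_0=(K\bar y)_e-\bar y_e\sum_{j<L}g_j,\qquad r_{j+1}=r_j+g_j\zeta_j.$$

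Since $0\le\sum_{j<L}g_j\le K_{ee}$, we have $|r_0|\le\|K\|_\infty\varepsilon'R\le g_0R$. If $|r_j|\le g_jR$, richness supplies $\zeta_j$ within $\varepsilon'R$ of $-r_j/g_j$. Then
$$|r_{j+1}|\le\varepsilon'g_jR\le g_{j+1}R.$$
Choosing $\zeta_0,\zeta_1,\dots$ in advance in this way gives $|r_L|\le g_0a_+^LR$. Record the output, park $e$ in block $L+1$, and pass to the next contact.

In a final round, let each contact hold its own record, and settle. The resulting one-term tape satisfies $\|\Phi v\|\le Ca_+^LR\le C^n\exp(-c2^n)$. □

### Appendix B.5. Classification

*Proof of Theorem 5.1, sufficiency.* Work on one unstable component. If $(\Phi)$ and $(\Phi')$ are tapes, so is $(\Phi'\Phi)$. Indeed, stop the first schedule at its recorded time and run the second from that iterate with shifted stamps, choosing the second accuracy after the first. This preserves order.

Number the contacts $1,\dots,m$ and put $\Psi_0=I$. Let $\Phi_i$ be given by Lemma B.1 for $v=\Psi_{i-1}\mathbf 1_i$, and put $\Psi_i=\Phi_i\Psi_{i-1}$. For every $i$,
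$$\|\Psi_m\mathbf 1_i\|\le C^{(m-i)n}\|\Phi_i\Psi_{i-1}\mathbf 1_i\|\le C^{mn}\exp(-c2^n).$$
The right side tends to zero with $n$. Thus, for every $\eta>0$, some finite schedule gives $\|\theta^k\|\le\eta\|x^0\|$ for all $x^0$. If all stamps are then held at $k$, the state tends to $H^{-1}B^\top\theta^k$. Hence some finite schedule has a transition matrix of norm at most $1/2$ on $V_{\mathcal C}$. Repeat it periodically, which again preserves order.

Do this on every unstable component, and use fresh normals for all other constraints. On the orthogonal complement of the unstable spaces we have $W\prec H$. The fresh step $(H+\kappa I)^{-1}(W+\kappa I)$ has spectrum in $(0,1)$ there. Over a common period, the full transition matrix has spectral radius below one. Lemma 4.2 gives (b), with an ordered schedule if no unstable component is tail-balanced. The implication from (b) to (a) is immediate. □

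*Proof of Corollary 5.2.* With $a=\kappa/(h+\kappa)$, we have $K_j=a^jK$ and $G_j=(1-a)a^jK$. The components are the irreducible blocks of $K$, and balance coincides with tail-balance.

If $z$ is a unit top eigenvector of a block, then
$$\rho(K)=z^\top Kz\le|z|^\top|K||z|\le\rho(|K|).$$
Equality forces $|z|$ to be the positive Perron vector of $|K|$ and $z_ez_fK_{ef}\ge0$ for all $e,f$. The block is then balanced. Conversely, a balanced block is similar to its modulus. Hence (5.1) is condition (c). □

### Appendix B.6. Saddle geometry

*Proof of Theorem 5.3.* Put $\psi=2\pi/M$, $c=\cos\psi$, and $\Delta_e=p_{e+1}-p_e$. Only neighbors are in contact. As in [1], stationarity holds with $\nu_e/d=(1+\alpha)/(2(1-c))$. This is positive for every $\alpha>-1$.

Let $S$ be the cyclic shift with $S_{e,e+1}=1$. Put $X=(S+S^\top)/2$ and $Y=I-cX\succ0$. Let $B_n$ and $B_t$ have rows $(n_e^\star)^\top A_e$ and $(Jn_e^\star)^\top A_e$. Consecutive normals differ by the angle $\psi$, so
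$$B_nB_n^\top=B_tB_t^\top=2Y,\qquad B_tB_n^\top=-\sin\psi\,(S-S^\top).$$
In particular, the active gradients are independent. Using $\Pi=I-B_n^\top(2Y)^{-1}B_n$, we find
$$B_t\Pi B_t^\top=2Y-2(1-c^2)(I-X^2)Y^{-1}=2(X-cI)^2Y^{-1}.$$
Since $H=I$, this gives
$$K=(1+\alpha)\varphi(X),\qquad\varphi(x)=\frac{(x-c)^2}{(1-c)(1-cx)}.\tag{B.9}$$

The eigenvalues of $X$ are $\cos j\psi$. We have $\varphi(1)=1$, $\varphi(c)=0$, and
$$\varphi(x)-1=\frac{(1-x)(c^2+c-1-x)}{(1-c)(1-cx)}.$$
Indices $j\not\equiv0,\pm1$ occur only when $M\ge4$. They satisfy $\cos j\psi\le2c^2-1\le c^2+c-1$, and the last inequality is strict for $M\ge5$. Thus $K$ has two zero eigenvalues and $M-2$ eigenvalues at least $1+\alpha$. For $\alpha>0$ this proves regularity and the count of negative eigenvalues.

For $M=3$, every entry of $K$ is $(1+\alpha)/3$. For $M=4$, $K=(1+\alpha)X^2\ge0$. All components are balanced in these cases, so the ring is not stabilizable.

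For $M\ge5$ we have $0<c<1$ and
$$c^2(X-cI)^2Y^{-1}=Y-2(1-c^2)I+(1-c^2)^2Y^{-1}.$$
All entries of $Y^{-1}=\sum_ic^iX^i$ are positive. Hence $K_{ef}>0$ whenever $e-f\not\equiv0,\pm1$.

The entries $K_{e,e\pm1}$ have a common value. If it were nonnegative, $K$ would be nonnegative with the constant vector as a positive eigenvector, so $\rho(K)=1+\alpha$. This contradicts $\varphi(\cos2\psi)>1$. The graph is therefore connected, and
$$K_{12}K_{24}K_{41}<0.\tag{B.10}$$
It is not tail-balanced, so Theorem 5.1 gives an ordered periodic schedule. □

*Proof of Theorem 5.4.* Mark objects of the position model with a superscript $\circ$. The rest ring is a KKT point with the same multipliers at every time. Invertibility of $Q$ gives independent active gradients and
$$\mathcal T=\mathbb R^T\otimes\mathcal T^\circ,\qquad H=(Q^\top Q+rI)\otimes I,\qquad B=Q\otimes B^\circ.$$
With $\Sigma=QQ^\top$, it follows that
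$$K_j=\phi_j(\Sigma)\otimes K^\circ,\qquad\phi_j(\sigma)=\frac\sigma{\sigma+r}\Big(\frac\kappa{\sigma+r+\kappa}\Big)^j.$$
The matrix $K$ is proportional to $1+\alpha$, so it has the eigenvalue one for only finitely many $\alpha$. Also $\rho(K)\ge(1+\alpha)\phi_0(\|Q\|^2)$, which exceeds one when $\alpha\|Q\|^2>r$.

Since $\phi_0$ is strictly increasing, $\Sigma$ is a polynomial in $\phi_0(\Sigma)$. Hence $\phi_0(\Sigma)$ is irreducible. As $K^\circ_{ee}>0$, the $T$ contacts of any one ring edge lie in the same component.

Suppose a component is tail-balanced. Then some diagonal sign matrix $D$ makes $D\phi_j(\Sigma)D\ge0$ for every $j$. The positive Perron vector for $j=0$ is an eigenvector of $D\Sigma D$ for its largest eigenvalue $\sigma_{\max}$. It is therefore a positive eigenvector of every $D\phi_j(\Sigma)D$, so
$$\phi_j(\sigma_{\max})\ge\phi_j(\sigma_{\min})\qquad\text{for all }j.$$
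Irreducibility and $T\ge2$ give $0<\sigma_{\min}<\sigma_{\max}$, so this inequality fails for large $j$. No component is tail-balanced, and Theorem 5.1 applies. □

### Appendix B.7. Delay

*Proof of Proposition 5.5.* (i) By rigidity, there is a linear functional $\omega$ on $\mathcal T$ with $A_ex=\omega(x)J\Delta_e(u^\star)$ for every contact. Then $b_e^\top x=\sqrt{\nu_ed_e}\,\omega(x)$. All $b_e$ are positive multiples of one vector, so all $G_j\ge0$. Apply Theorem 5.1.

(ii) For real $z\ge1$, put
$$D(z)=z(H+\kappa I)-\kappa I-\sum_ez^{-\tau_e}b_eb_e^\top.$$
If all solutions of (4.2) are bounded, summation gives, for $z>1$,
$$D(z)\sum_{k\ge0}z^{-k}(x^k-x^0)=-\frac z{z-1}(H-W)x^0.$$
So $D(z)$ is surjective for every $z>1$. But $D(z)$ is symmetric, has a negative eigenvalue at $z=1$, and is positive definite for large $z$. It must be singular in between, a contradiction.

(iii) Take $x^0\ne0$ with $Wx^0=h\lambda x^0$ and $\lambda>1$. Then $x^k=\xi_kx^0$, where $\xi_{k+1}=a\xi_k+(1-a)\lambda\xi_{s(k)}$ and $a=\kappa/(h+\kappa)$. Induction gives $\xi_k\ge1$.

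(iv) Put $V(x)=\frac12x^\top(H-W)x$ and $\delta^k=x^{k+1}-x^k$. Equation (4.2) gives
$$V(x^{k+1})-V(x^k)=-(\delta^k)^\top\big(\kappa I+\tfrac12H+\tfrac12W\big)\delta^k-\sum_e\sum_{i=s_e(k)}^{k-1}(b_e^\top\delta^k)(b_e^\top\delta^i).$$
Sum over $k<N$, and bound each product by half the sum of the two squares. This yields
$$V(x^N)\le V(x^0)-(\kappa-\tau\|W\|)\sum_{k<N}\|\delta^k\|^2.$$
A solution with $V(x^0)<0$ cannot tend to zero. □

*Proof of Theorem 5.6.* (i) The lower bound is Proposition 5.5(iv). Recurrence (4.2) depends on $\kappa$ only through $a=\kappa/(h+\kappa)$. By the proofs of Theorem 5.1 and Corollary 5.2, each $a\in[1/4,1/2]$ has an ordered periodic schedule whose period matrix has spectral radius below one. That schedule also works near $a$. By compactness, periods at most some $N_0$ suffice on the whole interval.

For $\kappa\ge h$, let $j$ be the least integer with $a^j\le1/2$. Then $a^j\in[1/4,1/2]$ and $j\le2+\kappa/h$. Take a schedule for the parameter $a^j$, repeat each of its steps $j$ times, and multiply its stamps by $j$. The iterates $x^{jk}$ obey the recurrence with parameter $a^j$. The new schedule is ordered and stabilizing, and its period is at most $jN_0$.

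(ii) The function $\varphi$ in (B.9) is strictly convex on $[-1,1]$, and $\varphi(-1)=\cot^2(\pi/M)>\varphi(1)$. Hence $W=(1+\varepsilon)W_*$, where $W_*$ has a simple top eigenvalue one. Let $z$ be its unit eigenvector, and let $\varrho<1$ be the next eigenvalue. The vector $Bz$ is a nonzero multiple of the alternating vector, so $b_1^\top z\ne0$. For small $\varepsilon>0$, the ring is a regular saddle.

We first set $\kappa=0$ in (4.2) and write $W_e=b_eb_e^\top$. Given the current time $k$, a contact $e$, and $i\in\{k-2,k-1\}$, take the following three steps.

1. All contacts read $x^i$.
2. Contact $e$ reads $x^{i+1}$, and the others read $x^i$.
3. All contacts read $x^k$.

The outputs are $Wx^i$, $Wx^i+W_e(x^{i+1}-x^i)$, and $Wx^k$.

A cycle consists of four such triples, with $e=1,2,4,1$. Take $i=k-1$ in the first triple and $i=k-2$ in the others. The stamps are nondecreasing, and the delay is at most three. By (B.10), $W_1W_4W_2W_1=wW_1$ with $w<0$. A cycle therefore multiplies the last iterate by $W^4$ and the difference of the last two iterates by
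$$\Theta=W^4+|w|W_1.$$

One period consists of a fresh step, $\ell$ cycles, one step in which all contacts read the penultimate iterate, and $n-1$ fresh steps. Its transition matrix is
$$\Phi_\varepsilon=W^n\big[W^{4\ell+1}-\Theta^\ell(W-I)\big].$$

Let $\Theta_*$ be the value of $\Theta$ at $\varepsilon=0$, and note that $\|\Theta_*\|\ge z^\top\Theta_*z>1$. Take $n=j\ell$, with $j$ fixed so that $\varrho^j\|\Theta_*\|^2<1$. Relative to $\mathbb Rz\oplus z^\perp$,
$$\Phi_0=\begin{pmatrix}1&q^\top\\0&D\end{pmatrix},\qquad\|q\|\le\|\Theta_*\|^\ell,\qquad\|D\|\le2\varrho^n\|\Theta_*\|^\ell.$$
For large $\ell$ we have $\|D\|\le1/2$. The eigenvalue one is then simple, with left eigenvector $(1,q^\top(I-D)^{-1})$.

Since $\Phi_\varepsilon z=(1+\varepsilon)^{n+4\ell+1}z-\varepsilon W^n\Theta^\ell z$, the derivative of this eigenvalue at $\varepsilon=0$ is at most
$$n+4\ell+1-z^\top\Theta_*^\ell z+2\varrho^n\|\Theta_*\|^{2\ell}.$$
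As $\Theta_*\succeq0$, Jensen's inequality gives $z^\top\Theta_*^\ell z\ge(z^\top\Theta_*z)^\ell$. This grows exponentially in $\ell$, while the other terms grow at most linearly. Fix $\ell$ so large that the derivative is negative.

Then $\rho(\Phi_\varepsilon)<1$ for all small $\varepsilon>0$. For each such $\varepsilon$, the same inequality holds for small $\kappa>0$ by continuity of the period matrix. Lemma 4.2 completes the proof. □
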